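# On the oscillations of the annealing equilibrium under a parameter dependent penalization: a cube-root law

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far the equilibrium distribution of simulated annealing can travel, and how often its entropy can collapse and recover, when infeasible configurations are penalized with a weight $\gamma c^{-r}$. Here $c$ is the control parameter and $r>0$ is fixed. Suppose there are at most $N$ configurations, with integer costs in $[0,F]$ and integer constraint violations in $[0,G]$. We prove that the total variation length of the equilibrium path is $O((FG\ln N)^{1/3})$, uniformly in $\gamma$. If $F$ and $G$ are large and comparable and $16\ln(FG)\le\ln N\le(FG)^2$, this order is attained for a suitable instance and a suitable $\gamma$. The entropy can then swing that many times between $\frac14\ln N$ and $\frac34\ln N$. Without comparability, the worst case in the same range is determined up to a factor $O(\sqrt{\ln(FG)})$. For an arbitrary continuously differentiable monotone weight $\lambda(c)$, the upper bound persists, with a necessary extra term $O(\ln N)$, on each interval where $\lambda(c)/c$ varies by a factor at most 4.

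## 1 Introduction

A cooling schedule is commonly designed so that the equilibrium distribution changes little from one step to the next [1]. The number of steps is then governed by the distance the equilibrium has to travel. Without penalization this is well understood. The entropy falls monotonically, and Štefankovič, Vempala and Vigoda [10] showed that for $N$ configurations with integer costs about $\sqrt{\ln N}$ steps suffice, up to factors logarithmic in $\ln N$ and in the cost range. See [6] for recent sharp results on the associated counting problem.

Schuur [9] observed that this monotonicity is lost when infeasible configurations are admitted and punished more heavily as the control parameter $c$ decreases. Even for the weight $\gamma/c$ used in macro placement, the entropy may drop almost to zero and then recover. How often can this happen in one run, and what does it cost in cooling steps?

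We have not found this question in the literature. The papers [5] and [8] on annealing with growing penalties concern convergence. Tempering along curved paths is studied in [11], and tempering in the penalty weight in [4], but we know of no worst-case estimate for the penalized path.

The answer is a cube-root law. For a weight $\gamma c^{-r}$ and integer costs and violations bounded by $F$ and $G$, both numbers are $O((FG\ln N)^{1/3})$. This is sharp when $F$ and $G$ are large and comparable and $16\ln(FG)\le\ln N\le(FG)^2$. In particular, when $F$, $G$ and $\ln N$ are all of order $n$, penalization raises the worst-case number of steps from about $\sqrt n$ to order $n$.

Section 2 introduces the equilibrium path, and section 3 supplies two basic estimates. The upper bound is proved in section 4. In section 5 we construct instances whose entropy approximately follows a prescribed sequence, and realize some of them as 0/1 programs. Section 6 treats general monotone weights, and section 7 discusses practical consequences.

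Three ideas are borrowed. Integrating the variance is a continuous form of the convexity argument in [10]. The division into short and long lattice vectors goes back to Jarník's work on convex curves [7]. Combining a measure estimate with Minkowski's second theorem is a standard device in metric Diophantine approximation (cf. [2]).

## 2 The equilibrium path

Let $F,G\ge1$ and $N\ge3$ be integers. An *instance of type* $(F,G,N)$ is a set $\overline{\mathcal S}$ of at most $N$ configurations, with a cost $f:\overline{\mathcal S}\to\{0,\dots,F\}$ and a violation $g:\overline{\mathcal S}\to\{0,\dots,G\}$. The feasible set $\mathcal S=\{g=0\}$ is assumed nonempty. We put

$$L=\ln N,\qquad K=(FGL)^{1/3},\qquad m=\min(F,G).$$

The penalized cost, the equilibrium distribution and its entropy are (cf. [9])

$$\overline f_c=f+\lambda(c)g,\qquad q_i(c)=\frac{e^{-\overline f_c(i)/c}}{\sum_j e^{-\overline f_c(j)/c}},\qquad S_c=-\sum_i q_i(c)\ln q_i(c).\tag{2.1}$$

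Except in section 6 we take

$$\lambda(c)=\gamma c^{-r},\qquad \gamma>0,\quad r>0,\quad p=1+r.\tag{2.2}$$

The case $r=1$ is formula (4.6) of [9]. Constants implied by $O$ and $\lesssim$ depend on $r$ only.

Write $\|q-\tilde q\|=\frac12\sum_i|q_i-\tilde q_i|$. Let $\Lambda$ be the length, in this norm, of the whole path $c\mapsto q(c)$, and let $\Lambda(I)$ be its length over an interval $I$. The length controls both quantities of interest.

First, call a partition of $(0,\infty)$ into intervals an *$\varepsilon$-schedule* if the path has diameter at most $\varepsilon$ on each interval. There is always one with at most $1+\Lambda/\varepsilon$ intervals.

Secondly, call a passage of the entropy from a value $\le L/4$ to a value $\ge3L/4$, or back, a *swing*. Fano's inequality, applied to a maximal coupling, shows that the entropies of two distributions on $\overline{\mathcal S}$ satisfy

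$$|S-\tilde S|\le L\|q-\tilde q\|+\ln2.\tag{2.3}$$

So for $L\ge3$ there are at most $4\Lambda$ successive swings.

We shall use the variable $u=-\ln c$. Primes denote derivatives with respect to $u$, unless another variable is indicated. Set

$$\alpha=1/c,\qquad\beta=\lambda/c,\qquad U_i=\alpha f(i)+\beta g(i),$$

and write $\langle\cdot\rangle$ for expectation under $q$. Then

$$q_i'=-q_i\,(U_i'-\langle U'\rangle).\tag{2.4}$$

For $v=(x,y)\in\mathbb Z^2$ put $U_v=\alpha x+\beta y$. Let $\pi_v$ be the probability that two independent samples $i,j$ from $q$ satisfy $f(i)-f(j)=x$ and $g(i)-g(j)=y$. By (2.4) and Jensen's inequality,

$$\Lambda(I)\le\frac12\int_I\sum_v\pi_v|U_v'|\,du.\tag{2.5}$$

The part of this integral coming from a given set of pairs $(v,u)$ will be called the *contribution* of that set.

If $|U_i-U_j|\ge h$, then one of $q_i,q_j$ is at most $e^{-h}$. Hence

$$\sum_{|U_v|\ge h}\pi_v\le2Ne^{-h}.\tag{2.6}$$

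Integrating this tail gives

$$\sum_{|U_v|\ge h}\pi_v|U_v|\le2(h+1)e^{-h/2}\qquad\text{for }h\ge2L.\tag{2.7}$$

## 3 Two basic estimates

Divide the $u$-axis into intervals of length $(\ln2)/r$, which we call *octaves*. On an octave $\lambda$ doubles, while $\alpha$ and $\beta$ stay within a constant factor of their initial values $\alpha_0$ and $\beta_0$. Let $t_1\ge t_2\ge t_3$ be the numbers $L$, $\alpha_0F$, $\beta_0G$ in decreasing order. Thus

$$t_1t_2t_3=\alpha_0\beta_0K^3.\tag{3.1}$$

Let $V$ be the variance of $U'=\alpha f+p\beta g$, so that $\sum_v\pi_v(U_v')^2=2V$. It is the middle one of the three numbers that controls $V$.

**Lemma 3.1** *On every octave $I$ one has $\int_IV\,du\lesssim t_2$.*

**Proof** We have $S'=\sum_iq_i'U_i=\alpha\langle f\rangle'+\beta\langle g\rangle'$, and by (2.4) $V=-\sum_iq_i'U_i'$. Therefore

$$V=-\alpha\langle f\rangle'-p\beta\langle g\rangle'=-S'-r\beta\langle g\rangle'=-pS'+r\alpha\langle f\rangle'.\tag{3.2}$$

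Integrate by parts, using $0\le S\le L$, $0\le\langle f\rangle\le F$ and $0\le\langle g\rangle\le G$. The three expressions give the bounds $O(\alpha_0F+\beta_0G)$, $O(L+\beta_0G)$ and $O(L+\alpha_0F)$. The smallest of these is $O(t_2)$. □

The second estimate says that a lattice vector can seldom make $U_v$ and $U_v'$ small together. For $\mu,a,b>0$ put

$$E_v(a,b)=\{w\in[1,2]:\ |x+\mu wy|\le a,\ \ |x+p\mu wy|\le b\},$$

and let $|E|$ denote Lebesgue measure.

**Lemma 3.2** *We have*

$$\sum_{xy\ne0}|E_v(a,b)|\le\frac{32ab}{r\mu},\tag{3.3}$$

$$\sum_{0<|x|\le F,\ 0<|y|\le G}|E_v(\infty,b)|\le32\,b\min(G,F/\mu).\tag{3.4}$$

**Proof** We first show that for real $\kappa$ and $h>0$

$$\sum_{x\ne0}\big|\{w\in[1,2]:|x+\kappa w|\le h\}\big|\le8h.\tag{3.5}$$

If $h\ge\frac12$, each $w$ is counted at most $2h+1\le4h$ times. If $h<\frac12$, only integers $x$ of sign opposite to $\kappa$ with $|x|\le4|\kappa|$ occur, and each gives measure at most $2h/|\kappa|$. This proves (3.5).

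If $E_v(a,b)$ is nonempty, subtraction gives $r\mu|y|\le2\max(a,b)$. This leaves at most $4\max(a,b)/(r\mu)$ nonzero values of $y$. For each of them (3.5) bounds the sum over $x$ by $8\min(a,b)$, and (3.3) follows.

In (3.4), the sum over $x$ for fixed $y$ is at most $8b$. For fixed $x$, the condition implies $|y+x/(p\mu w)|\le b/\mu$. The substitution $w\mapsto2/w$ and (3.5) then bound the sum over $y$ by $16b/\mu$. Summing over the remaining variable in each case gives (3.4). □

## 4 The upper bound

**Theorem 4.1** *For every instance of type $(F,G,N)$ and every $\gamma>0$, the weight (2.2) gives*

$$\Lambda\lesssim(FGL)^{1/3}.\tag{4.1}$$

*Moreover, with $\ell=1+\ln(FGL)$,*

$$\Lambda\lesssim m+\sqrt{mL\ell}.\tag{4.2}$$

**Proof** Put $\varphi(z)=\min(z,1/z)^{1/3}$. The sum of $\varphi$ along a two-sided geometric progression with ratio different from 1 is bounded in terms of that ratio alone. From one octave to the next, $L$, $\alpha_0F$ and $\beta_0G$ are multiplied by the distinct numbers $1$, $2^{1/r}$ and $2^{p/r}$.

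*Vectors with $xy\ne0$.* Fix an octave $I$ and a threshold $k>0$. By lemma 3.1, the pairs with $|U_v'|>k$ contribute $O(t_2/k)$. The others contribute at most $kQ$, where

$$Q=\sum_{xy\neq0}\int_I\pi_v\,\mathbf 1\{|U_v'|\le k\}\,du.$$

Write $\lambda=\mu w$ with $\mu=\beta_0/\alpha_0$, so that $w\in[1,2]$ and $du=dw/(rw)$. From (3.4) with $b=k/\alpha_0$ we get

$$Q\lesssim\frac{k\min(\alpha_0F,\beta_0G)}{\alpha_0\beta_0}.$$

Alternatively, split according to the integer $l\ge0$ with $lL\le|U_v|<(l+1)L$. By (2.6) and (3.3),

$$Q\lesssim\sum_{l\ge0}\min(1,2N^{1-l})\,\frac{(l+1)Lk}{\alpha_0\beta_0}\lesssim\frac{kL}{\alpha_0\beta_0}.$$

Together with (3.1), these two bounds give $Q\lesssim kK^3/(t_1t_2)$. Choosing $k^3=t_1t_2^2/K^3$, we find that the contribution on $I$ is at most a constant times

$$\frac{t_2}{k}+\frac{k^2K^3}{t_1t_2}=2K\varphi(t_2/t_1).\tag{4.3}$$

Now $\varphi(t_2/t_1)$ is at most the sum of $\varphi$ over the three pairwise ratios of $L$, $\alpha_0F$ and $\beta_0G$. Hence (4.3) sums to $O(K)$ over all octaves.

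*Vectors on the axes.* Let $V_1=\sum_x\pi_{(x,0)}(\alpha x)^2$. Then $V_1\le2V$. Also $V_1\le2\sum_yV^{(y)}$, where a superscript $(y)$ indicates conditioning on a nonempty set $\{g=y\}$. Applied to this set, (3.2) reads

$$V^{(y)}=-(S^{(y)})'=-\alpha(\langle f\rangle^{(y)})'.$$

With $s=\min(L,\alpha_0F)$ and $t=\max(L,\alpha_0F)\ge t_2$, it follows that

$$\int_{\mathbb R}V_1\,du\lesssim GL,\qquad\int_IV_1\,du\lesssim B:=\min(Gs,t).\tag{4.4}$$

At most $2k/\alpha_0$ nonzero integers $x$ satisfy $\alpha_0|x|\le k$. So the vectors $(x,0)$ contribute $O(B/k+k^2/\alpha_0)$ on $I$. Take $k^3=B\alpha_0$. Since $st=\alpha_0FL$, the bound has order

$$(B^2/\alpha_0)^{1/3}=K\varphi(Gs/t).$$

Here $Gs/t$ equals $Gz$ or $G/z$, where $z=\alpha_0F/L$. The sum over all octaves is again $O(K)$. The vectors $(0,y)$ are treated in the same way, by conditioning on $f$. This proves (4.1).

*Proof of (4.2).* Suppose first that $m=G$. Define $u_1$ by $r\beta(u_1)=4L$, and let

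$$H=\{u:1/F\le\alpha\le4L\}\cup\{u\le u_1:\beta G\ge1\}.$$

Then $|H|\lesssim\ell$, and (3.2) gives $\int_{-\infty}^{u_1}V\,du\lesssim GL$.

Consider the pairs $(v,u)$ for which $u\le u_1$ or $y=0$. By the last bound, (4.4) and the Cauchy–Schwarz inequality, those with $u\in H$ contribute $O(\sqrt{GL\ell})$.

For those with $u\notin H$ we have $y=0$ or $\beta G<1$. In the estimate $|U_v'|\le\alpha|x|+p\beta|y|$, the second term therefore contributes $O(1)$. So does the first term where $\alpha F<1$. Where $\alpha>4L$ and $x\neq0$, we have $|U_v|\ge\alpha|x|/2\ge\alpha/2$. Then (2.7) with $h=\alpha/2$ again gives a contribution $O(1)$.

There remain the pairs with $u>u_1$ and $y\ne0$. Here we use $U_v'=U_v+r\beta y$. If $|U_v|\ge r\beta|y|/2$, then $|U_v'|\le3|U_v|$, and (2.7) with $h=r\beta/2$ gives a contribution $O(1)$. Otherwise $|U_v'|\ge r\beta/2$, and the contribution is at most a constant times

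$$\int_{u_1}^\infty\frac V\beta\,du=\int_{u_1}^\infty\Big(-\frac{S'}\beta-r\langle g\rangle'\Big)du\le\frac L{\beta(u_1)}+rG\lesssim G.$$

If $m=F$, interchange $(f,F,\alpha,x)$ with $(g,G,\beta,y)$ and define $u_1$ by $r\alpha(u_1)=4pL$. The same argument then applies, using $U_v'=pU_v-r\alpha x$ and the last expression in (3.2). □

With $g\equiv0$ and $G=1$, the estimate (4.2) reduces to a square-root bound for the unpenalized case, of the kind obtained in [10].

## 5 Prescribing the entropy

Let $0<\varepsilon\le\frac14$. We call a sequence $\sigma_1,\dots,\sigma_J\in[0,1]$ *$\varepsilon$-realizable in type* $(F,G,N)$ if there are an instance of that type, a factor $\gamma$, values $c_1>\dots>c_J\ge2^{-1/r}c_1$ and disjoint sets $\mathcal C_1,\dots,\mathcal C_J\subset\overline{\mathcal S}$ such that

$$\sum_{i\in\mathcal C_j}q_i(c_j)\ge1-\varepsilon,\qquad|S_{c_j}-\sigma_jL|\le\varepsilon L\qquad(1\le j\le J).\tag{5.1}$$

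With real costs and violations such instances are easy to design. The difficulty lies in rounding to the lattice $\Gamma=F^{-1}\mathbb Z\times G^{-1}\mathbb Z$, and here lemma 3.2 serves once more.

**Lemma 5.1** *Let $a,b>0$ satisfy $ab=1/(FG)$ and $\min(a,b)\le1/\max(F,G)$. There is a set $\Omega\subset[1,2]$ with $|\Omega|\ge\frac12$ such that, for $w\in\Omega$, every point of $\mathbb R^2$ can be moved into $\Gamma$ by a displacement $(\xi,\eta)$ with*

$$|\xi+w\eta|\lesssim a,\qquad|\xi+pw\eta|\lesssim b.\tag{5.2}$$

**Proof** Let $P_w$ be the parallelogram $|\xi+w\eta|\le a$, $|\xi+pw\eta|\le b$. Its area is $4ab/(rw)$. Put $\rho=\min(\frac12,\frac18\sqrt r)$, and let $\Omega$ consist of those $w$ for which $\rho P_w\cap\Gamma=\{0\}$.

By the assumption on $\min(a,b)$, the set $\rho P_w$ never contains a nonzero lattice point on an axis. Thus (3.3), applied to $E_v(\rho Fa,\rho Fb)$ with $\mu=F/G$, gives $1-|\Omega|\le32\rho^2/r\le\frac12$.

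By Minkowski's second theorem [3], the successive minima $\rho_1\le\rho_2$ of $P_w$ satisfy $\rho_1\rho_2\operatorname{area}(P_w)\le4\det\Gamma=4ab$. For $w\in\Omega$ we have $\rho_1\geq\rho$, so $\rho_2\le2r/\rho$. The body $\rho_2P_w$ contains two independent lattice vectors. Rounding coordinates with respect to these vectors gives a displacement in $\rho_2P_w$. □

**Lemma 5.2** *There is a $\delta\in(0,\frac1{25}]$, depending only on $r$ and $\varepsilon$, with the following property. Suppose that*

$$1/\delta\le k\le\delta\min(K,\,FG,\,N^{\varepsilon/4}),\tag{5.3}$$

*and that $k\le\min(F,G)$ or $k\ge\max(F,G)$. Then every sequence in $[0,1]$ of length $J=\lfloor\delta k\rfloor$ is $\varepsilon$-realizable in type $(F,G,N)$.*

**Proof** We take $\delta$ as small as the steps below require. Put

$$a=\frac k{FG},\qquad b=\frac1k,\qquad A=\frac{\sqrt\delta\,L}a,\qquad d=\frac1{4J}.$$

By (5.3),

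$$a,b\le\delta,\qquad L/A\le\sqrt\delta,\qquad b\le4\delta d,\qquad Ad^2\ge\frac{K^3}{16\,\delta^{3/2}k^3}\ge\frac{\delta^{-9/2}}{16}.\tag{5.4}$$

Lemma 5.1 applies to $a$ and $b$. A maximal $d$-separated subset of $\Omega$ has at least $1/(4d)=J$ points. So we can choose $w_1<\dots<w_J$ in $\Omega$ with gaps at least $d$.

Let $\psi(w)=w^{-1/r}$, which is convex. Take $c_0=F/A$ and $\gamma=c_0^rF/G$. Use the parametrization $c=c_0\psi(w)$, and set $c_j=c_0\psi(w_j)$. A class of $e^s$ configurations with $f=FX$ and $g=GY$ then has total Boltzmann weight

$$N\exp\Big(-\frac{A\,\Phi(w)}{\psi(w)}\Big),\qquad\text{where }\ \Phi(w)=X+wY+z\psi(w),\quad z=\frac{L-s}A.\tag{5.5}$$

We shall make the function $\Phi$ of the $j$th class almost tangent at $w_j$ to the parabola

$$T(w)=(1+5w-w^2)/20.$$

*Choice of the classes.* Fix $j$ and write $w=w_j$. Let $s^*$ be the point of $[\varepsilon L/4,(1-\varepsilon/2)L]$ nearest to $\sigma_jL$, and let $z^*=(L-s^*)/A$. Solve

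$$X^*+wY^*+z^*\psi(w)=T(w),\qquad Y^*+z^*\psi'(w)=T'(w).$$

Since $0\le z^*\le\sqrt\delta$, the solution satisfies

$$X^*=\frac{1+w^2}{20}+O(\sqrt\delta),\qquad Y^*=\frac{5-2w}{20}+O(\sqrt\delta).$$

Choose $(X_j,Y_j)=(X^*+\xi,Y^*+\eta)\in\Gamma$ according to (5.2). Then $\xi,\eta=O(\delta)$, so $0<X_j,Y_j<1$. We absorb the rounding error into the size of the class by setting

$$z_j=z^*-\frac{\xi+w\eta}{\psi(w)},\qquad s_j=L-Az_j.$$

We have $|s_j-s^*|\lesssim Aa=\sqrt\delta L$, and hence $|s_j-s^*|\le\varepsilon L/8$. In particular $s_j>0$ and $z_j>0$. The function $\Phi_j$ belonging to $(X_j,Y_j,z_j)$ is therefore convex, and

$$\Phi_j(w_j)=T(w_j),\qquad\Phi_j'(w_j)-T'(w_j)=\frac{\xi+pw_j\eta}{rw_j}=O(b).\tag{5.6}$$

Let $\mathcal C_j$ consist of $\lfloor e^{s_j}\rfloor$ configurations with $f=FX_j$ and $g=GY_j$. Add one feasible configuration of cost $F$. The total number of configurations is at most $1+JN^{1-3\varepsilon/8}\le1+\delta^2N\le N$.

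*Verification of (5.1).* For $i\ne j$, convexity, (5.6) and $b\le4\delta d$ give

$$\Phi_i(w_j)-T(w_j)\ge\frac{(w_i-w_j)^2}{20}-O(b)\,|w_i-w_j|\ge\frac{(i-j)^2d^2}{40}.$$

On $[1,2]$ we have $\psi\le1$ and $T\le7/20$. Also $|\mathcal C_j|\ge e^{s_j}/2$. By (5.5), the weight outside $\mathcal C_j$ at $c_j$, divided by the weight of $\mathcal C_j$, is at most

$$4\sum_{l\ge1}e^{-Ad^2l^2/40}+2e^{-13A/20}.$$

By (5.4) this is at most $\varepsilon/8$. So $q(c_j)$ is within $\varepsilon/8$ of the uniform distribution on $\mathcal C_j$, and (2.3) yields

$$|S_{c_j}-\sigma_jL|\le\Big(\frac\varepsilon2+\frac\varepsilon8+\frac\varepsilon8\Big)L+2\ln2\le\varepsilon L.$$

In the last step we used $N^{\varepsilon/4}\ge\delta^{-2}$, which follows from (5.3). □

To state the result, put

$$R=\min\big(K,\ m+\sqrt{mL}\,\big).$$

**Theorem 5.3** *There are positive constants $\delta_1$ and $m_0$, depending only on $r$ and $\varepsilon$, such that the following holds. If $m\ge m_0$ and $(4/\varepsilon)\ln(FG)\le L\le(FG)^2$, then every sequence in $[0,1]$ of length at most $\delta_1R$ is $\varepsilon$-realizable in type $(F,G,N)$.*

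**Proof** Take $\delta$ from lemma 5.2, and put $k=\delta^2R$ and $\delta_1=\delta^3$. Since $m^{2/3}\le R\le K\le FG\le N^{\varepsilon/4}$, condition (5.3) holds once $m_0$ is large. The lemma then applies unless $m<k<\max(F,G)$.

In that case replace the larger of $F$ and $G$ by $M=\lfloor k\rfloor$, so that $m\le M\le k\le2M$. From $k>m$ we get $\sqrt{mL}\ge m$, and so $k\le2\delta^2\sqrt{mL}$. Hence

$$k^3\le8\delta^4mML\le\delta^3mML.$$

Also $k\le\delta mM$ if $m_0\ge2/\delta$. Thus lemma 5.2 applies to the reduced type, and its instances are also of type $(F,G,N)$. □

**Corollary 5.4 (the cube-root law)** *Fix $r$, let $m$ be sufficiently large, and let $16\ln(FG)\le L\le(FG)^2$. Let $W$ be the supremum, over all $\gamma$ and all instances of type $(F,G,N)$, of any one of the following quantities: the length $\Lambda$, the number of swings, or the least number of intervals in a $\frac14$-schedule. Then*

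$$R\lesssim W\lesssim\min\big(K,\ R\sqrt{\ln(FG)}\,\big).$$

*In particular, if $F/G$ stays between fixed positive bounds, $W$ has the exact order $(FG\ln N)^{1/3}$.*

**Proof** The upper bounds follow from theorem 4.1 and section 2. For the lower bounds apply theorem 5.3 with $\varepsilon=\frac14$ to the sequence $0,1,0,1,\dots$. There are $J-1$ swings, and the distributions $q(c_j)$ are pairwise at distance at least $\frac12$. Finally, if $F$ and $G$ are comparable, then $K$ has the order of $(m^2L)^{1/3}\le m+\sqrt{mL}$, so $R$ has the order of $K$. □

The worst case already occurs for 0/1 programming, the first example in [9]. Consider feasible 0/1 programs with at most $3n$ variables, at most $6n$ linear inequalities (repetitions allowed) and cost coefficients in $\{0,1\}$. Let $\overline{\mathcal S}$ be the whole cube, and let $g$ count the violated inequalities.

**Corollary 5.5** *Every such program has $\Lambda\lesssim n$ for all $\gamma$. For large $n$ there are such a program and a $\gamma$ for which $\Lambda\gtrsim n$ and the entropy passes $\gtrsim n$ times between values below $\frac14n\ln2$ and values above $\frac34n\ln2$.*

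**Proof** The first claim is (4.1). For the second, apply the construction of lemma 5.2 to $0,1,0,1,\dots$ with $F=G=n$, $N=2^n$, $\varepsilon=\frac15$ and $k=\delta K$. Let $\mathcal C_0$ consist of the feasible configuration, and let $f_j,g_j$ be the values of $f,g$ on $\mathcal C_j$.

Take variables $e_0,\dots,e_J$, $y_1,\dots,y_n$, $z_1,\dots,z_n$ and the cost $\sum_ly_l$. The conditions

$$\sum_je_j=1,\qquad\sum_l2^{l-1}y_l=\sum_j(2^{f_j}-1)e_j,\qquad\sum_l2^{l-1}z_l\le\sum_j(|\mathcal C_j|-1)e_j\tag{5.7}$$

amount to five inequalities. List each of them $n$ times, and add the inequalities $\sum_{j:g_j\ge l}e_j\le0$ for $1\le l\le n$.

The points satisfying (5.7) form an exact copy of the constructed instance. The other points number at most $N^3$ and have $g\ge n$. At $c_j$ their weight relative to $\mathcal C_j$ is at most $2N^2e^{-13A/20}$, which tends to zero because $A\ge5L$. So the distributions $q(c_j)$ change by $o(1)$. By (2.3), applied to the cube, their entropies change by $o(n)$. □

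## 6 Arbitrary monotone weights

The practical condition (PC) of [9] requires the penalty to grow monotonically, but not like a power. The identities (3.2) are then no longer available in the same form. Nevertheless a local version of (4.1) survives.

**Theorem 6.1** *Let $\lambda(c)$ be positive, continuously differentiable and nonincreasing in $c$. Let $I$ be a compact interval on which $\lambda(c)/c$ varies by a factor at most 4. Then every instance of type $(F,G,N)$ satisfies $\Lambda(I)\le C(K+L)$, with $C$ an absolute constant.*

**Proof** All implied constants in this proof are absolute. We use only the following properties of $U=\alpha(f+\lambda g)$ on $I$:

$$\lambda'\ge0,\qquad0<|\lambda|\le4F/G,\qquad\alpha=e^u\text{ and }|\lambda|\text{ vary by factors at most }4.\tag{6.1}$$

They hold if $\min_I\lambda\le F/G$. Otherwise write

$$U=\beta\big(g+(-1/\lambda)(F-f)\big)+\alpha F.$$

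The last term does not affect $q$. So we may take $g$ as the cost, $F-f$ as the violation, $-1/\lambda$ as the weight and $\ln\beta$ as the variable $u$. Then (6.1) holds with $F$ and $G$ interchanged. The argument below does not need a feasible configuration.

We have $U_v'=U_v+\alpha\lambda'y$. Since $U_i-U_j=\ln q_j-\ln q_i$,

$$\sum_v\pi_v|U_v|\le2S\le2L.\tag{6.2}$$

By (2.5) it remains to estimate $\int_I\sum_v\pi_v\,\alpha|y|\lambda'\,du$. Put $k=G/K$. We distinguish three kinds of terms.

*Terms with $\alpha|\lambda y|\le2|U_v|$.* By (6.2) these give at most $4L\int_I|\lambda'/\lambda|\,du\lesssim L$.

*Other terms with $|y|\le2k$.* Here $|x+\lambda y|<|\lambda y|/2$, so $0<|x|\le12F/K$ and $0<|y|\le2G/K$. There are $O(FG/K^2)$ such vectors. With $\alpha_0=\min_I\alpha$, the bound (2.6) shows that each gives at most

$$4\int_{\mathbb R}\alpha_0|y|\min\big(1,2Ne^{-\alpha_0|x+\lambda y|}\big)\,d\lambda\lesssim L.$$

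The total is $O(K)$.

*Terms with $|y|>2k$.* Put $\theta_j=G-jk$ for $j\ge0$. Let $u_j$ be the first point of $I$ at which $q(g\le\theta_j)\ge\frac12$, or the right end of $I$ if there is none. These points divide $I$ into at most $K+1$ stages.

On a stage $[u_j,u_{j+1}]$ of positive length define

$$\mathcal A=\{g\le\theta_j\},\qquad\mathcal B=\{g>\theta_{j+1}\},\qquad\Psi=\ln\frac{q(\mathcal B)}{q(\mathcal A)}.$$

Both sets are nonempty, $\Psi(u_j)\le\ln2$ and $\Psi(u_{j+1})\ge-\ln2$. Let subscripts indicate conditioning. Since $\langle U\rangle_{\mathcal A}=S_{\mathcal A}-\ln\sum_{i\in\mathcal A}e^{-U_i}$, and likewise for $\mathcal B$,

$$\Psi'=\langle U'\rangle_{\mathcal A}-\langle U'\rangle_{\mathcal B}=\Psi+S_{\mathcal A}-S_{\mathcal B}-\alpha\lambda'\big(\langle g\rangle_{\mathcal B}-\langle g\rangle_{\mathcal A}\big).\tag{6.3}$$

Next,

$$\langle g\rangle-\langle g\rangle_{\mathcal A}=\big\langle(g-\langle g\rangle_{\mathcal A})\mathbf 1\{g>\theta_j\}\big\rangle\ge\langle(g-\theta_j)_+\rangle,$$

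and in the same way $\langle g\rangle_{\mathcal B}-\langle g\rangle\ge\langle(\theta_{j+1}-g)_+\rangle$. Let $h$ be the distance from $g$ to $[\theta_{j+1},\theta_j]$. Then (6.3) gives $(\Psi/\alpha)'\le L/\alpha-\lambda'\langle h\rangle$. Integrating, we obtain

$$\alpha_0\int_{u_j}^{u_{j+1}}\lambda'\langle h\rangle\,du\le2\ln2+L(u_{j+1}-u_j).$$

If the violations of two configurations differ by $|y|>2k$, their values of $h$ add up to at least $|y|/2$. Therefore $\sum_{|y|>2k}\pi_v|y|\le4\langle h\rangle$. Summing over the stages gives $O(K+L)$. □

Neither term can be omitted. For $K$ this follows from theorem 5.3 with $r=1$, $F=G$ and $L=o(F)$.

For $L$, take $N-1$ feasible configurations of cost 1 and one configuration with $f=0$ and $g=1$. On an interval of large values of $u$ let

$$\lambda=1-e^{-u}\big(\ln(N-1)+3\sin(Lu/6)\big),$$

and extend $\lambda$ so that it is positive, monotone and continuously differentiable and tends to infinity as $c\downarrow0$. This is possible because $\lambda'\ge0$ on the interval when $L\ge8$. The odds of being infeasible are $\exp(3\sin(Lu/6))$. So for large $L$ each halving of $c$ within the interval adds a length of order $L$. The interval may be arbitrarily long, so monotonicity alone gives no bound on the total length.

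## 7 Concluding remarks

The right-hand side of (2.5) is the global communication barrier of [11], which governs the round trip rate of non-reversible parallel tempering. It lies between $\Lambda(I)$ and $2\Lambda(I)$. Corollary 5.4 therefore describes the worst-case barrier along a penalized path as well.

The proofs also show how the oscillations can be avoided. Suppose that

$$\gamma\ge2F(F/L)^r.$$

For $c\ge F/L$ we have $\alpha F\le L$. By the last expression in (3.2), the integral of $V$ over this part of any octave is $O(L)$. For $c\le F/L$ we have $\lambda\ge2F$. For all occurring $v$, the numbers $U_v$ and $U_v'$ then have the same sign and $|U_v'|\le(2p+1)|U_v|$. Since $S'=-\frac12\sum_v\pi_vU_vU_v'$, it follows that $V\le-(2p+1)S'$. By the Cauchy–Schwarz inequality, every octave has length $O(\sqrt L)$. Thus the square-root bound per octave returns if the penalty already dominates the cost when $c$ reaches $F/L$.

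All our statements concern the equilibrium path. They say nothing about the time needed to reach equilibrium at a given $c$, which a large $\gamma$ may increase. Two questions remain open. One is the factor $\sqrt{\ln(FG)}$ in corollary 5.4 when $F$ and $G$ are very different. The other is the corresponding law when several groups of constraints are penalized at different rates.
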